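# DOMAINS OF EXACTNESS FOR PENALTY FUNCTIONS IN CONSTRAINED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies on which sets a nonlinear program in $n$ variables admits a continuously differentiable exact penalty function without spurious stationary points, when auxiliary variables are allowed. The feasible set is compact, and the constraints are smooth and satisfy the Mangasarian–Fromovitz condition at feasible points. The penalty function must depend continuously on the objective, which ranges over a ball of $C^2$. Given a feasible point, one auxiliary variable yields a coercive function on the whole space whose stationary points, local minimizers and global minimizers project onto those of the program. On a compact connected smooth domain $\mathcal D$ of dimension at least $2n+1$, an exact function exists if and only if the Euler characteristic $\chi(\mathcal D)$ is a multiple of $\kappa$, the greatest common divisor of the Euler characteristics of the feasible components. If each point may propose $k$ candidate solutions and the dimension is at least $2kn+1$, the condition becomes $\kappa\mid\operatorname{lcm}(1,\dots,k)\,\chi(\mathcal D)$.

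**Key words.** exact penalty functions, nonlinear programming, spurious stationary points, Euler characteristic

**AMS subject classifications.** 90C30, 90C26, 55M20, 57R70

**1. Introduction.** The purpose of an exact penalty method is to replace a constrained problem by one unconstrained minimization. Descent algorithms are only guaranteed to find stationary points. The replacement is therefore fully satisfactory only if every stationary point of the penalty function yields a Kuhn–Tucker (K-T) point, and if descent sequences cannot escape from the region where this holds.

Di Pillo and Grippo [5] made these requirements precise by defining exactness *with respect to a set* $\mathcal D$. Their globally exact functions are defined on a compact relaxation of the feasible set, throughout which the extended Mangasarian–Fromovitz constraint qualification (EMFCQ) is assumed. This is a strong restriction: for the constraint $\|x\|^2=1$, it fails on every convex set containing the feasible points.

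Later work weakened the assumptions, or used a feasible point to confine the iterates to a level set [6], [18]. Recent constructions still establish the correspondence of stationary points near the feasible set, or globally under an additional condition at infeasible points [10], [24]. Auxiliary variables have been used as multipliers [6] and to control the penalty weight [17]. These results leave open which sets $\mathcal D$ can carry an exact penalty function at all.

We study this question for compact feasible sets satisfying the Mangasarian–Fromovitz constraint qualification (MFCQ) at feasible points. There are two main results.

The first concerns the whole space. Given one feasible point, we construct a coercive $C^1$ function on $\mathbb R^{n+1}$ whose stationary points, local minimizers and global minimizers project onto the K-T points, the local solutions and the global solutions. Nothing is assumed at infeasible points. The same device, applied to the differentiable function of [5], gives an explicit formula that needs no EMFCQ.

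The second concerns compact connected smooth domains. We require continuous dependence on the objective, and we allow each point of $\mathcal D$ to propose $k$ candidate solutions, the usual case being $k=1$. Let $\kappa$ be the greatest common divisor of the Euler characteristics of the components of the feasible set. If $\dim\mathcal D\ge 2kn+1$, an exact penalty function exists on $\mathcal D$ if and only if

$$\kappa\quad\text{divides}\quad \operatorname{lcm}(1,\dots,k)\,\chi(\mathcal D).\tag{1}$$

Necessity holds in every dimension, however the function is computed. Sufficiency holds with a function that evaluates the objective and its gradient at no more than $k$ points. Thus, in this range of dimensions, no topological feature of the two sets matters except for two integers.

Several of our tools come from elsewhere. Near the feasible set we use the regularized gap function, or forward–backward envelope [13], [21]. The periodic device of § 4 is in the spirit of Wilson's plugs [23] and Asimov's round handles [2]. It is also related to the constructions of [11] and [16], which reveal a difference in complexity between stationary points on a square and on the plane. The necessity proof combines Dold's fixed point transfer [7] with simplicial resolutions and a computation for braid groups, which Vassiliev [22] used to study the topological complexity of finding one root of a polynomial. The sufficiency proof uses the wrinkling theorem of Eliashberg and Mishachev [9]. Its passage to tuples of solutions has a discrete counterpart in [14].

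Section 2 states the problem and the auxiliary results, and § 3 defines the notions of exactness. Section 4 treats the whole space. The necessity of (1) is proved in § 5 and its sufficiency in § 6.

We make no claim of computational efficiency. In particular, the construction of § 6 is an existence proof that uses the feasible set as a whole, and the bound $2kn+1$ is not claimed to be optimal.

**2. The problem and some auxiliary results.** We consider the problem

$$\text{(P)}\qquad \text{minimize } f(x),\qquad x\in\mathcal F:=\{x\in\mathbb R^n: g(x)\le 0,\ h(x)=0\},$$

where $f$ is $C^2$ and $g:\mathbb R^n\to\mathbb R^m$, $h:\mathbb R^n\to\mathbb R^p$ are smooth, that is, $C^\infty$. The constraints are fixed and the objective varies. The sets of K-T points, local solutions and global solutions are denoted by $\mathcal T_f$, $\mathcal L_f$ and $\mathcal G_f$. The following assumption is in force throughout.

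*Assumption* (H). The set $\mathcal F$ is nonempty and compact, and the MFCQ holds at each $x\in\mathcal F$: the gradients $\nabla h_j(x)$ are independent, and some vector $v$ orthogonal to them satisfies $\nabla g_i(x)'v<0$ whenever $g_i(x)=0$.

Let $d$ be the distance from $\mathcal F$ and $\Pi$ the projection onto $\mathcal F$. By (H), the set $\mathcal F$ is prox-regular [20, Chap. 13], and so has positive reach [12], [19]. Hence there is $r\in(0,1/6]$ such that, on $\{d<6r\}$, the map $\Pi$ is single-valued and continuous and $\nabla(d^2/2)=x-\Pi(x)$. Moreover, if $\tau>0$ and $\tau\|\nabla f(x)\|<6r$, a feasible point $x$ belongs to $\mathcal T_f$ exactly when $x=\Pi(x-\tau\nabla f(x))$.

Fix a closed ball $\mathcal B\supset\{d\le1\}$. Let $\mathcal C$ be the set of $f\in C^2(\mathcal B)$ with $|f|,\|\nabla f\|,\|\nabla^2f\|\le1$, with the $C^2$ topology. We write $L_k:=\operatorname{lcm}(1,\dots,k)$ and $s^+:=\max[0,s]$. The number $\kappa\ge0$ is defined as in § 1; it is zero when every component has Euler characteristic zero. As usual, zero divides only zero.

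We need three known results. The first consists of the theorems of Poincaré and Hopf [15, Chap. 5].

LEMMA 1. *Let $\mathcal M$ be a compact connected smooth manifold of dimension $N\ge2$, and let $v$ be a continuous vector field with finitely many zeros, none on $\partial\mathcal M$. The sum of their indices is $\chi(\mathcal M)$ if $v$ points outward on $\partial\mathcal M$, and $(-1)^N\chi(\mathcal M)$ if $v$ points inward. Whatever the boundary values, if the sum is zero then $v$ can be changed, away from $\partial\mathcal M$, into a field without zeros.*

The second is the wrinkling theorem for real-valued functions [9]; see also [8, § 6.1].

LEMMA 2. *Let $\mathcal M$ be a compact smooth manifold of dimension $N$. Let $\Psi_0$ be a smooth function near $\partial\mathcal M$ whose differential extends to a nowhere vanishing $1$-form on $\mathcal M$. Then there is a smooth function $\Psi$ on $\mathcal M$, equal to $\Psi_0$ near $\partial\mathcal M$, whose stationary points lie in finitely many disjoint open subsets of the interior, called wrinkles. Each wrinkle has coordinates $(t,y)$, ranging over a neighborhood of $[-1,1]\times\{0\}\subset\mathbb R\times\mathbb R^{N-1}$, in which*

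$$\Psi=\gamma\big(t^3-3t+Q(y)\big),\tag{2}$$

*where $\gamma$ is smooth with positive derivative and $Q(y)=\sum_i\pm y_i^2$.*

LEMMA 3. *Let $j\ge2$ and let $C_j$ be the space of $j$-element subsets of an open disc in the plane. The homology group $H_{j-1}(C_j)$, with coefficients $\mathbb Z/q$ twisted by the sign of permutations, is annihilated by $L_j/L_{j-1}$.*

*Proof.* The space $C_j$ has a cell model of dimension $j-1$ with one top cell, whose twisted boundary has the coefficients $\pm\binom ji$, $0<i<j$ (see [3, §§ 3–4] and [22]). Each of these numbers therefore annihilates the top homology. Their greatest common divisor is $\ell$ if $j$ is a power of a prime $\ell$, and $1$ otherwise. This is $L_j/L_{j-1}$. □

Our constructions start from a function that is exact near $\mathcal F$.

PROPOSITION 1. *There exist an open set $B_0$ with $\{d\le r\}\subset B_0\subset\mathcal B$, a smooth function $\psi$ on $B_0$, and functions $\phi_f\in C^1(B_0)$, $f\in\mathcal C$, such that:*

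(a) *$B_0$ deformation retracts onto $\mathcal F$, and the level sets $\{\psi\le c\}$ and the stationary set of $\psi$ are compact;*

(b) *the functions $\phi_f-\psi$ are uniformly bounded and vanish outside a fixed compact set, and $\phi_f\le1$ on $\{d\le r\}$;*

(c) *the stationary points, local minimizers and global minimizers of $\phi_f$ form the sets $\mathcal T_f$, $\mathcal L_f$ and $\mathcal G_f$;*

(d) *$\phi_f(x)$ depends on $f$ only through $f(x)$ and $\nabla f(x)$, and $\phi_f(x)$, $\nabla\phi_f(x)$ are continuous in $(x,f)$.*

*Proof.* For $0<\tau<r$ and $d(x)\le5r$, put $y(x):=\Pi(x-\tau\nabla f(x))$ and

$$e_f(x):=\min_{y\in\mathcal F}\Big[\tau f(x)+\tau\nabla f(x)'(y-x)+\tfrac12\|y-x\|^2\Big].$$

Completing the square shows that the minimum is attained at $y(x)$ and that

$$\nabla e_f(x)=(I-\tau\nabla^2f(x))(x-y(x)).$$

Thus the stationary set of $e_f$ is $\mathcal T_f$, and $e_f=\tau f$ there. We also have $e_f\le\tau f$ on $\mathcal F$ and, by Taylor's formula, $e_f(x)\ge\tau f(y(x))$. The first inequality shows that local minimizers of $e_f$ are local solutions. The second, with the continuity of $y$, gives the converse.

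As $\tau\to0$, we have $e_f\to d^2/2$ in $C^1$ on $\{d\le5r\}$, uniformly in $f$. Fix a smooth cutoff $\theta$, equal to $1$ on $\{d\le r\}$ and supported in $\{d<2r\}$. Take $\tau$ small and a smooth $\psi_0$ close to $d^2/2$ in $C^1$. Then $\psi_0$ and $\psi_0+\theta(e_f-\psi_0)$ have positive derivative along $x-\Pi(x)$ when $r\le d(x)\le5r$.

Let $B_0:=\{d<5r,\ \psi_0<8r^2\}$. Let $\gamma:(-\infty,8r^2)\to\mathbb R$ be an increasing diffeomorphism equal to the identity up to $3r^2$, and put

$$\psi:=\gamma\circ\psi_0,\qquad \phi_f:=\psi+\theta(e_f-\psi_0).$$

The segments from $x$ to $\Pi(x)$ give the retraction. All stationary points of $\phi_f$ lie in $\{d<r\}$, where $\phi_f=e_f$. Global minimizers exist and are stationary, so they are the K-T points of least objective value. The other assertions follow from the construction. □

**3. Notions of exactness for penalty schemes.** By a *compact domain* we mean a compact connected smooth submanifold of a Euclidean space, with or without boundary. The closure of a bounded connected open set with smooth boundary is the main example. Below, $\mathcal D$ is either a compact domain or a whole space $\mathbb R^N$. A point is *stationary* for a function on $\mathcal D$ if no direction tangent to $\mathcal D$, and not pointing outward, has negative derivative. At interior points this means that the gradient vanishes.

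For a single objective the existence question is empty, since a solution could be built into the penalty function. We therefore consider rules that apply to all objectives in $\mathcal C$.

DEFINITION 1. A *penalty scheme of order $k$* on $\mathcal D$ assigns to each $f\in\mathcal C$ a function $F(\cdot;f)\in C^1(\mathcal D)$, and to each pair $(z,f)$ a *list* $X(z;f)\subset\mathbb R^n$ of at most $k$ points. The gradient $\nabla_zF$ must be continuous in $(z,f)$, and $X$ must have a closed graph. The scheme is *pointwise* if $X$ does not depend on $f$ and $F(z;f)$ depends on $f$ only through the values of $f$ and $\nabla f$ at points of $X(z)$.

A penalty function in the sense of [5] has $X(x)=\{x\}$, and an exact augmented Lagrangian has $X(x,\lambda,\mu)=\{x\}$. A scheme applies to any $C^2$ objective through $F(\cdot;\varepsilon f)$, the threshold for the penalty parameter being $\varepsilon^*=1/\|f\|_{C^2(\mathcal B)}$. Conversely, a conventional penalty function is covered by the next definition when one value of its parameter works for all $f\in\mathcal C$.

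DEFINITION 2. A scheme is *sound* if $X(z;f)$ contains a point of $\mathcal T_f$ whenever $z$ is stationary for $F(\cdot;f)$.

DEFINITION 3. A sound scheme is *completely exact* if, for every $f\in\mathcal C$:

(i) the unions of the lists over the stationary points, the local minimizers and the global minimizers of $F(\cdot;f)$ are, respectively, $\mathcal T_f$, $\mathcal L_f$ and $\mathcal G_f$;

(ii) $F(\cdot;f)$ is coercive if $\mathcal D=\mathbb R^N$, and is constant on $\partial\mathcal D$ with nonzero outward gradient if $\mathcal D$ is compact.

These two conditions extend the strong and the global exactness of [5]. We shall prove necessity for sound schemes and construct completely exact ones.

**4. Exact penalty functions on the whole space.** Let $B\subset\mathbb R^n$ be open and let $\phi\in C^1(B)$ have compact level sets. Given a number $\bar\phi$, put $B':=\{\phi<\bar\phi\}$. We suppose that, for some $x_0$ and some $\rho,R>0$:

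(a₁) $\{\|x-x_0\|\le\rho\}\subset B\subset\{\|x-x_0\|<R\}$;

(a₂) $\phi\le\bar\phi-1$ on $\{\|x-x_0\|\le\rho\}$ and at each stationary point of $\phi$ in $B'$.

Let $A:=((\bar\phi-\phi)^+)^2$ on $B$ and $A:=0$ elsewhere. Then $A\in C^1(\mathbb R^n)$, and

$$\|x-x_0\|^2/\rho^2+A(x)\ge1\quad\text{for all }x.\tag{3}$$

With $\sigma(t):=3t^2-2t^3$, define three $C^1$ functions of period $3$ as follows.

| | $a(t)$ | $b(t)$ | $c(t)$ |
|---|---|---|---|
| $0\le t\le1$ | $1-\sigma(t)$ | $0$ | $t/3$ |
| $1\le t\le2$ | $0$ | $\sigma(t-1)$ | $t/3$ |
| $2\le t\le3$ | $\sigma(t-2)$ | $1-\sigma(t-2)$ | $t/3-\sigma(t-2)$ |

Consider the function

$$H(x,t):=\big((\|x-x_0\|^2-R^2)^+\big)^2+a(t)\frac{\|x-x_0\|^2}{\rho^2}-b(t)A(x)+c(t).\tag{4}$$

It is designed to increase with $t$ at every unwanted stationary point of $H(\cdot,t)$.

LEMMA 4. *If $\nabla_xH(x,t)=0$ and $\partial_tH(x,t)<1/3$, then $t\in(1,2)$ modulo $3$, $x\in B'$, and $\nabla\phi(x)=0$. For such $t$, the restriction of $H(\cdot,t)$ to $B'$ is a function of $\phi$ with positive derivative.*

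*Proof.* At integer $t$ we have $\partial_tH=1/3$. For $t\in(0,1)$, the only stationary point of $H(\cdot,t)$ is $x_0$, where $\partial_tH=1/3$. For $t\in(2,3)$, inequality (3) gives

$$\partial_tH=\tfrac13+\sigma'(t-2)\big(\|x-x_0\|^2/\rho^2+A(x)-1\big)\ge\tfrac13 .$$

Hence $t\in(1,2)$. There $\partial_tH=1/3-\sigma'(t-1)A(x)$, so that $x\in B'$. On $B'$ we have $H=t/3-\sigma(t-1)(\bar\phi-\phi)^2$, which proves the remaining assertions. □

PROPOSITION 2. *The function*

$$F(x,t):=H(x,t)+\tfrac14\sqrt{1+t^2}\tag{5}$$

*is $C^1$ and coercive. The map $(x,t)\mapsto x$ sends its stationary points, local minimizers and global minimizers onto those of the restriction of $\phi$ to $B'$.*

*Proof.* Coercivity follows because $a\ge0$ and $A$, $b$, $c$ are bounded. At a stationary point of $F$ we have $\partial_tH<1/4$, so Lemma 4 applies. It shows that $x\in B'$ is stationary for $\phi$, and that $x$ is a local or global minimizer whenever $(x,t)$ is one. If $(x,t)$ is a global minimizer, replacing $x$ by another global minimizer of $\phi$ does not change the value of $F$.

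Conversely, let $x\in B'$ be stationary for $\phi$. Then $A(x)\ge1$ by (a₂). Hence $\partial_tF(x,t)$ is negative at $t=3/2$ and positive at $t=2$, and $F(x,\cdot)$ attains its minimum over $[3/2,2]$ at an interior point $t^*$. The point $(x,t^*)$ is stationary. If $x$ is a local minimizer of $\phi$, then $F(y,t)\ge F(x,t)\ge F(x,t^*)$ for $(y,t)$ near $(x,t^*)$. □

THEOREM 1. *Under Assumption* (H), *there is a completely exact pointwise scheme of order $1$ on $\mathbb R^{n+1}$, with $X(x,t)=\{x\}$.*

*Proof.* Apply Proposition 2 to the function $\phi_f$ of Proposition 1, with $x_0\in\mathcal F$, $\bar\phi=2$, $\rho=r$, and $R$ larger than the diameter of $\mathcal B$. □

The projection onto $\mathcal F$ can be avoided under the standing assumptions of [5, § 6]. Suppose that $\mathcal S:=\{g\le\alpha,\ \|h\|^2\le\alpha_0\}$ is compact for some positive $\alpha\in\mathbb R^m$ and $\alpha_0$. Suppose also that, at each $x\in\mathcal S$, the gradients of the $h_j$ and of the $g_i$ with $g_i(x)=0$ are independent. On $B:=\{g<\alpha,\ \|h\|^2<\alpha_0\}$, the function of Di Pillo and Grippo is

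$$Z(x;\varepsilon):=\min_{s\ge0}\Big[f+\lambda'(g+s)+\mu'h+\frac1\varepsilon\sum_{i=1}^m\frac{(g_i+s_i)^2}{\alpha_i-g_i}+\frac1\varepsilon\,\frac{\|h\|^2}{\alpha_0-\|h\|^2}\Big].$$

Here $(\lambda(x),\mu(x))$ minimizes $\|\nabla f+\nabla g\,\lambda+\nabla h\,\mu\|^2+\sum_ig_i^2\lambda_i^2$, and is $C^1$ near $\mathcal S$.

THEOREM 2. *Under these assumptions, let $f\in C^2(\mathbb R^n)$, $x_0\in\mathcal F$, $\bar\phi>1+\max_{\mathcal F}f$ and $\mathcal S\subset\{\|x-x_0\|<R\}$. Define $F$ by* (4) *and* (5), *with $\phi=Z(\cdot;\varepsilon)$ and $\rho=\varepsilon$. For all sufficiently small $\varepsilon>0$, the function $F$ is $C^1$ and coercive on $\mathbb R^{n+1}$. Its stationary points project onto $\mathcal T_f$, its global minimizers onto $\mathcal G_f$, and its local minimizers into $\mathcal L_f$.*

*Proof.* The following facts from [5, Props. 16 and 17, proof of Thm. 7] do not require the EMFCQ. The function $Z$ is $C^1$ with compact level sets, and $Z\le f$ on $\mathcal F$. At K-T points, $Z=f$ and $\nabla Z=0$. Each feasible point has a neighborhood in which, for all small $\varepsilon$, every stationary point of $Z$ is a K-T point.

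Since the multiplier functions are bounded, $Z(x_i;\varepsilon_i)\le\bar\phi$ and $\varepsilon_i\to0$ force every limit point of $\{x_i\}$ to be feasible. By compactness, for small $\varepsilon$ the stationary set of $Z$ in $B'$ is exactly $\mathcal T_f$. Consequently the local minimizers of $Z$ in $B'$ belong to $\mathcal L_f$, and its global minimizers form $\mathcal G_f$.

The choice $s=(-g)^+$ gives $Z(x;\varepsilon)\le f(x_0)+O(\varepsilon)$ for $\|x-x_0\|\le\varepsilon$. Thus (a₁) and (a₂) hold for small $\varepsilon$, and Proposition 2 applies. □

The stationary set of (5) is unbounded in the variable $t$. The next section shows that a uniform bound on the stationary points is impossible unless $\kappa=1$.

**5. A necessary condition for exactness.** We test a scheme against vector fields whose zeros are roots of a variable polynomial. A sound scheme singles out at most $k$ of these roots, up to a small error, and this restricts $\chi(\mathcal D)$.

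Fix an integer $q>k$. Let $V=V_q\subset\mathbb C^q$ be the open set of monic polynomials of degree $q$ with all roots in the open unit disc. Shrinking the roots shows that $V$ is contractible.

We use Čech cohomology with compact supports and coefficients $\mathbb Z/q$; see [4] for its standard properties. For a locally compact space $Y$ with a proper map to $V$, let $\omega_Y\in H^{2q}_c(Y)$ be the pullback of the orientation class of $V$.

Let $\mathcal M_k$ be the compact space of probability measures on $\{\zeta\in\mathbb C:|\zeta|\le2\}$ supported on at most $k$ points, with the weak topology. For $0\le\delta<1$ put

$$\Sigma^\delta:=\{(P,\mu)\in V\times\mathcal M_k:\ \text{each atom of $\mu$ is at distance at most $\delta$ from a root of $P$}\}.$$

PROPOSITION 3. *There exists $\delta\in(0,1)$ such that $L_k\,\omega_{\Sigma^\delta}=0$.*

*Proof.* The closed sets $\Sigma^\delta$ decrease to $\Sigma^0$. By the continuity of Čech cohomology, it suffices to prove the identity for $\Sigma^0$. Let $\Sigma_j\subset\Sigma^0$ be the closed subset where $\mu$ has at most $j$ atoms. We show by induction that $L_j\omega_{\Sigma_j}=0$.

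The space $\Sigma_1$ consists of polynomials with a marked root, so it is the connected complex manifold $V_1\times V_{q-1}$. Its map to $V$ has degree $q$, whence $\omega_{\Sigma_1}=0$.

For $j\ge2$, a point of $E_j:=\Sigma_j\setminus\Sigma_{j-1}$ consists of $j$ distinct roots, positive weights on them with sum $1$, and a remaining factor in $V_{q-j}$. Thus $E_j$ is a manifold of dimension $2q+j-1$, homotopy equivalent to $C_j$. A permutation of the roots acts on the orientation of the simplex of weights by its sign, and the other coordinates are complex. Poincaré duality therefore identifies $H_c^{2q}(E_j)$ with the group in Lemma 3. Now consider the exact sequence

$$H^{2q}_c(E_j)\longrightarrow H^{2q}_c(\Sigma_j)\longrightarrow H^{2q}_c(\Sigma_{j-1}).$$

By induction, $L_{j-1}\omega_{\Sigma_j}$ comes from the first group. It is thus annihilated by $L_j/L_{j-1}$, as required. □

Suppose we are given finitely many disjoint open subsets of $\mathcal F$, each identified with $\mathbb C\times\mathbb R^{n-p-2}$ by coordinates $(\zeta,y)$. For $P\in\bar V$ and $x$ in one of these charts, put

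$$\varrho(P,x):=\min\Big[1,\ \min_{P(\zeta_0)=0}\|(\zeta-\zeta_0,y)\|\Big].$$

Put $\varrho:=1$ outside the charts. Then $\varrho$ is continuous on $\bar V\times\mathcal F$.

PROPOSITION 4. *Let $q$ divide $\kappa$. There exist such charts (possibly none) and a continuous map $v:\bar V\times\mathcal F\to\mathbb R^n$ such that:*

(a) *$v(P,x)\ne0$ whenever $\varrho(P,x)>0$;*

(b) *$\nabla f(x)'v(P,x)\ge0$ whenever $f\in\mathcal C$ and $x\in\mathcal T_f$.*

*Proof.* By the MFCQ and a partition of unity, there is a smooth field $\xi$ near $\mathcal F$, tangent to $\{h=0\}$, with $\nabla g_i'\xi<0$ at feasible points where $g_i=0$. On $\{g<0,\ h=0\}$, the function $-\sum_i1/g_i$ has negative derivative along $\xi$ wherever it is large. A high level set $\mathcal F'$ of this function is therefore a compact smooth manifold, with $\xi$ pointing inward on its boundary. The flow of $\xi$ deformation retracts $\mathcal F$ onto $\mathcal F'$.

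We set $v=\xi$ outside $\mathcal F'$, and we shall take $v$ tangent to $\mathcal F'$. Then (b) follows from the K-T conditions.

If $n-p\le1$, every component of $\mathcal F'$ is a circle, since points and arcs have Euler characteristic $1$. We then take a field without zeros and no charts.

Otherwise, take one chart in the interior of each component, and write the Euler characteristic of the component as $(-1)^{n-p}qs$. On the ball of radius $2$ in the chart, let $v$ be

$$(P(\zeta)^s,\,y)\ \text{ if } s\ge0,\qquad (\overline{P(\zeta)}^{\,-s},\,y)\ \text{ if } s<0 .$$

Between the radii $2$ and $3$, use the same formula with the roots of $P$ multiplied by $3-\|(\zeta,y)\|$. No zero occurs in this shell. On the sphere of radius $3$, the field is independent of $P$ and has degree $qs$. By Lemma 1, it extends without zeros to the rest of the component, agreeing with $\xi$ on the boundary. □

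THEOREM 3. *Let Assumption* (H) *hold and let $(F,X)$ be a sound scheme of order $k$ on $\mathcal D$.*

(a) *If $\mathcal D$ is a compact domain, then $\kappa$ divides $L_k\,\chi(\mathcal D)$.*

(b) *If $\mathcal D=\mathbb R^N$, the functions $F(\cdot;f)$ are coercive, and their stationary points lie in a fixed bounded set, then $\kappa$ divides $L_k$.*

*Proof.* Since $\chi(\mathbb R^N)=1$, both assertions amount to (1). They are trivial if $1\le\kappa\le k$. Otherwise, it suffices to show that $q\mid L_k\chi(\mathcal D)$ for every $q>k$ dividing $\kappa$. Take $\delta$ and $v$ from Propositions 3 and 4.

We first select the objectives. Call $f$ *suitable* at $(P,x)$ if

$$\varrho(P,x)<\delta\qquad\text{or}\qquad\nabla f(x)'v(P,x)<0 .$$

This condition is open in $(P,x)$ and convex in $f$. Given $P\in\bar V$ and $x_1,\dots,x_k\in\mathcal F$, choose a polynomial with gradient $-v(P,x_i)$ at each $x_i$. A small positive multiple of it belongs to $\mathcal C$ and is suitable at every $(P,x_i)$. By the compactness of $\bar V\times\mathcal F^k$, finitely many polynomials $f_1,\dots,f_J$ serve for all such tuples. Let $\mathcal Q\subset\mathcal C$ be their convex hull, and put $E:=\mathcal D\times\mathcal Q$.

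Let $U_i$ be the set of $(P,z,f)\in V\times E$ such that $f_i$ is suitable at $(P,x)$ for all $x\in X(z;f)\cap\mathcal F$. These sets cover $V\times E$. They are open because $X$ has a closed graph and $\mathcal F$ is compact. A partition of unity gives a continuous map $\hat f:V\times E\to\mathcal Q$ such that $\hat f(P,z,f)$ is suitable at all these pairs $(P,x)$.

Define $T:V\times E\to E$ by

$$T(P,z,f):=\big(\Pi_{\mathcal D}(z-\eta\nabla_zF(z;f)),\ \hat f(P,z,f)\big),$$

where $\Pi_{\mathcal D}$ is the projection onto $\mathcal D$ and $\eta>0$ is small. Let $\Gamma:=\{(P,e):T(P,e)=e\}$. At a point $(P,z,f)\in\Gamma$, the point $z$ is stationary for $F(\cdot;f)$. In particular, the projection $\Gamma\to V$ is proper. By soundness, $X(z;f)$ contains some $x\in\mathcal T_f$. Since $f=\hat f$ is suitable at $(P,x)$, Proposition 4(b) gives $\varrho(P,x)<\delta$.

Thus the set of $\zeta$-coordinates of the points $x\in X(z;f)\cap\mathcal F$ with $\varrho(P,x)\le\delta$ is nonempty. It has at most $k$ elements, and its graph over $\Gamma$ is closed. Let $\tilde\Gamma\subset\Gamma\times\mathcal M_k$ consist of the pairs whose measure is supported in this set. The projection $\tilde\Gamma\to\Gamma$ is proper and its fibers are nonempty simplices. By the Vietoris–Begle theorem, it induces an isomorphism in cohomology. On the other hand, forgetting $(z,f)$ gives a proper map $\tilde\Gamma\to\Sigma^\delta$ over $V$. Proposition 3 now yields

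$$L_k\,\omega_\Gamma=0.\tag{6}$$

Next, the fixed point index of $T(P,\cdot)$ is $\chi(\mathcal D)$. In case (a) this follows from the Lefschetz–Hopf theorem, since the map is homotopic to the identity. In case (b), deform $\hat f$ linearly to the constant $f_1$; the fixed points remain in a compact set. The index is then the degree of $\nabla F(\cdot;f_1)$ on a large ball, which is $1$ for a coercive $C^1$ function with bounded stationary set [1].

Finally, we apply the transfer of [7]. Regard $E$ as a closed subset of some $\mathbb R^M$, and let $\pi:O\to E$ be a retraction of an open neighborhood. The map $G(P,e):=e-T(P,\pi(e))$ on $V\times O$ vanishes exactly on $\Gamma$. Pull back by $G$ the generator of $H^M(\mathbb R^M,\mathbb R^M\setminus\{0\})$. The cup product with this class, followed by evaluation on the fundamental class, gives a homomorphism

$$H^{2q}_c(\Gamma)\longrightarrow H_c^{2q+M}(V\times O)\longrightarrow\mathbb Z/q .$$

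It sends $\omega_\Gamma$ to the degree of $(P,e)\mapsto(P,G(P,e))$ over a point $(P_0,0)$, that is, to the index $\chi(\mathcal D)$. By (6), $q$ divides $L_k\chi(\mathcal D)$. □

The proof uses soundness only for the polynomial objectives in the polytope $\mathcal Q$. Part (b) also shows that the auxiliary variable in Theorem 1 cannot be removed when $\kappa\ne1$: if $X(x)=\{x\}$, all stationary points of a sound scheme lie in the bounded set $\mathcal F$.

**6. Exact penalty functions on compact domains.** We now prove the converse. We place in $\mathcal D$ pieces on which the function is already exact and whose indices add up to $\chi(\mathcal D)$. Lemma 2 leaves only wrinkles elsewhere, and these are replaced by means of (4).

All functions below are obtained by combining the $\phi_f$ of Proposition 1 with fixed $C^1$ maps. The continuity required in Definition 1 thus follows from Proposition 1(d).

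DEFINITION 4. A *block of order $j$* consists of a smooth manifold $B$ of dimension $jn$ without boundary, a smooth function $\psi$, functions $\phi_f=\psi+u_f\in C^1(B)$ for $f\in\mathcal C$, and nonempty lists $X(w)$, $w\in B$, of at most $j$ points, with closed graph. We require that:

(b₁) the level sets and the stationary set of $\psi$ are compact;

(b₂) the $u_f$ are uniformly bounded and vanish outside a fixed compact set, and $u_f(w)$ depends on $f$ only through $f$ and $\nabla f$ on $X(w)$;

(b₃) $X(w)\subset\mathcal T_f$ at stationary points of $\phi_f$, and $X(w)\subset\mathcal L_f$ at local minimizers.

By (b₁), a block deformation retracts onto a compact smooth level set, so $\chi(B)$ is defined. The set $B_0$ and each of its components are blocks of order $1$, with $X(x)=\{x\}$.

PROPOSITION 5. *Given a block $B$ of order $j$ and a prime $\ell$, there is a block of order $\ell j$ whose Euler characteristic is $(\chi(B)^\ell\pm\chi(B))/\ell$, for one of the two signs.*

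*Proof.* We first make $B^\ell$ into a block, with lists $\bigcup_iX(w_i)$. Put $\Psi:=\sum_i\psi(w_i)$ and $U_f:=\sum_iu_f(w_i)-K$, where the constant $K$ makes every $U_f$ nonpositive. Choose $c$ so that $\{\psi<c\}$ contains the stationary set of $\psi$ and the compact set in (b₂). Let $\theta$ be a smooth nonincreasing cutoff, equal to $1$ up to $\ell c+1$ and to $0$ from $\ell c+2$ on. Define

$$\Phi_f:=\Psi+\tilde U_f,\qquad \tilde U_f:=\theta(\Psi)U_f\le0 .$$

Consider the vector field with components $(\psi(w_i)-c)^+\nabla\psi(w_i)$, for some Riemannian metric on $B$. Along it, the derivative of $U_f$ is zero, and that of $\Psi$ is positive where $\Psi>\ell c$. The derivative of $\Phi_f$ is also positive there, because $\theta'U_f\ge0$. Hence the stationary points of $\Phi_f$ lie in the open set $\{\Psi<\ell c+1\}$, where $\Phi_f=\sum_i\phi_f(w_i)-K$. This proves (b₃). The field is tangent to the diagonal $\Delta$, so (b₃) also holds for the restriction of $\Phi_f$ to $\Delta$.

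We next remove $\Delta$, outside which the cyclic group of order $\ell$ acts freely. Identify an invariant tubular neighborhood of $\Delta$ equivariantly with its normal bundle. Let $s$ be an invariant fiber norm, chosen so that $\{s\le3\}$ is closed in $B^\ell$, and put $s=\infty$ outside the tube.

Let $\pi:B^\ell\setminus\Delta\to B^\ell$ change the length $s$ of each normal vector to $\lambda(s)$, and be the identity outside the tube. Here $\lambda$ is smooth, vanishes on $[0,1]$, has positive derivative on $(1,\infty)$, and equals $s$ for $s\ge2$. Take a smooth $\beta$ with $\beta(0+)=\infty$, $\beta'<0$ on $(0,1)$, and $\beta=0$ on $[1,\infty]$. Take also a smooth nondecreasing $\vartheta$, equal to $0$ for $s\le1/3$ and to $1$ for $s\ge2/3$. Put

$$\tilde\psi:=\Psi\circ\pi+\beta(s),\qquad\tilde\phi_f:=\tilde\psi+\vartheta(s)\,\tilde U_f\circ\pi,$$

and pull back the lists by $\pi$.

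For $s<1$, both functions have negative radial derivative. For $s>1$, the map $\pi$ is a local diffeomorphism and $\tilde\phi_f=\Phi_f\circ\pi$. On $\{s=1\}$, the function $\tilde\phi_f$ is the composition of $\Phi_f|_\Delta$ with the bundle projection. Thus (b₃) holds. Since $\pi$ is proper on $\{s\ge s_0\}$ for each $s_0>0$, the same description gives (b₁) and (b₂).

Everything is invariant, so $(B^\ell\setminus\Delta)/\mathbb Z_\ell$ is a block. The normal sphere bundle of $\Delta$ has Euler characteristic $0$ or $2\chi(B)$. The Mayer–Vietoris sequence gives $\chi(B^\ell\setminus\Delta)=\chi(B)^\ell\pm\chi(B)$, and passing to the quotient divides this number by $\ell$. □

PROPOSITION 6. *If $\kappa$ divides $L_k\,e$, then the integer $e$ is an integer combination of Euler characteristics of blocks of order at most $k$.*

*Proof.* If $\kappa=0$, then $e=0$. Otherwise, these combinations form a group $\kappa'\mathbb Z$, and the components of $B_0$ show that $\kappa'\mid\kappa$.

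Fix a prime $\ell$, and let $i$ and $j$ be its exponents in $\kappa$ and $L_k$, so that $\ell^j\le k$. Some component of $B_0$ has an Euler characteristic with exponent exactly $i$. Each application of Proposition 5 lowers a positive exponent by one. After $\min[i,j]$ applications, we have a block of order at most $k$ with exponent $(i-j)^+$. The exponent of $\ell$ in $e$ is at least $(i-j)^+$. Since $\ell$ was arbitrary, $\kappa'\mid e$. □

PROPOSITION 7. *Let $N\ge2n+1$. The function* (2) *can be modified, in a fixed compact subset of the wrinkle, into a uniformly bounded family of $C^1$ functions depending pointwise on $f\in\mathcal C$, with lists of at most one point. At every stationary point the list is a K-T point, and at every local minimizer it is a local solution.*

*Proof.* Let $H_f$ be the function (4) used in Theorem 1. The function $H_0(x):=H_f(x,0)$ does not depend on $f$. Take a nonincreasing radial cutoff $\theta_0$ about $x_0$, with compact support and slope at most $1$, equal to $1$ up to radius $R+1$. Beyond that radius,

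$$H_0+\theta_0(H_f-H_0)=H_0+\theta_0\big[(a-1)\|x-x_0\|^2/\rho^2+c\big].$$

The radial derivative of this function is at least $4-|c|>0$, since $0\le a\le1$ and $|c|\le1$. The cutoff therefore creates no zero of $\nabla_x$, and Lemma 4 remains valid.

A radial $C^1$ change of coordinates $x=x(y_1)$ turns $H_0$ into $\|y_1\|^2$. The truncated function becomes $\|y_1\|^2+u_f(y_1,t)$. The $u_f$ are uniformly bounded, and they vanish for $y_1$ outside a fixed ball and for $t\in3\mathbb Z$.

Suppose first that $Q$ has at least $n$ positive squares, so that $Q=\|y_1\|^2+Q_2(y_2)$ with $y_1\in\mathbb R^n$. Choose $\eta>0$ so that the box $|t|\le1+\eta$, $\|y_1\|\le\eta$, $\|y_2\|\le\eta$ lies in the wrinkle. Let $\theta(y_2)$ be a cutoff equal to $1$ near $0$ and supported in $\|y_2\|<\eta$. Given $\delta>0$, take a smooth nondecreasing function $\tau(t)$ with $\delta^2\tau'>9$ on $[-1,1]$, and with constant values in $3\mathbb Z$ for $t\le-1-\eta$ and for $t\ge1+\eta$. Replace the argument of $\gamma$ in (2) by

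$$t^3-3t+\|y_1\|^2+Q_2(y_2)+\delta^2\theta(y_2)\,u_f\big(y_1/\delta,\tau(t)\big).\tag{7}$$

The list is $\{x(y_1/\delta)\}$ on the box and is empty elsewhere.

For small $\delta$, the modification is supported in the box, the values of (7) lie in the domain of $\gamma$, and the gradient in $y_2$ vanishes only at $y_2=0$. Consider a stationary point. If $\partial_tu_f\ge1/3$ there, the derivative of (7) in $t$ would be at least

$$3t^2-3+\delta^2\tau'(t)/3>0 ,$$

which is impossible. Hence Lemma 4 applies. By Proposition 1, the listed point is a K-T point, and it is a local solution if the stationary point is a local minimizer.

If $Q$ has fewer than $n$ positive squares, it has at least $n+1$ negative ones. Change the signs of $t$ and of the argument of $\gamma$, make the preceding modification, and change the signs back. Stationary points again yield K-T points. None is a local minimizer, because a negative square remains in the variables $y_2$. □

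We can now characterize the compact domains of exactness.

THEOREM 4. *Let Assumption* (H) *hold, and let $\mathcal D$ be a compact domain of dimension $N\ge2kn+1$. The following are equivalent:*

(a) *there is a sound scheme of order $k$ on $\mathcal D$;*

(b) *there is a completely exact pointwise scheme of order $k$ on $\mathcal D$;*

(c) *$\kappa$ divides $\operatorname{lcm}(1,\dots,k)\,\chi(\mathcal D)$.*

*Proof.* By definition (b) implies (a), and by Theorem 3 (a) implies (c). Assume (c). Since $\kappa\mid\chi(B_0)$, Proposition 6 provides blocks $B_1,\dots,B_J$ of order at most $k$, with repetitions allowed, and signs $\nu_i$ such that

$$\chi(\mathcal D)=\sum_{i=0}^J\nu_i\,\chi(B_i),\qquad\nu_0=1.\tag{8}$$

By Whitney's theorem, each $B_i$ embeds in $\mathbb R^{N-1}\subset\mathbb R^N$. Place the blocks in disjoint coordinate balls in the interior of $\mathcal D$. Identify a tubular neighborhood of $B_i$ with its normal bundle, and write its points as $(w,y,s)$, where $s$ is the last normal coordinate.

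Let $\psi$ and $u_f$ be the functions of $B_i$. Choose $c>2$ so that $\{\psi<c-2\}$ contains the stationary set of $\psi$ and the supports of the $u_f$. On the compact smooth set $T_i:=\{\psi(w)+\|y\|^2+s^2\le c\}$ define

$$F:=\eta\,\psi(w)+\|y\|^2+\nu_is^2+\eta\,\theta(\|y\|^2+s^2)\,u_f(w),\qquad X:=X(w),\tag{9}$$

where $\theta$ is a cutoff equal to $1$ near $0$ and to $0$ on $[1,\infty)$. For small $\eta\in(0,1)$, independent of $f$, the stationary points of (9) are the points $(w,0,0)$ with $w$ stationary for $\phi_f$. By (b₃), their lists consist of K-T points, and of local solutions at local minimizers.

Near $\partial T_i$, the function (9) is smooth and independent of $f$. Its gradient has total index $\nu_i\chi(B_i)$ in $T_i$. To see this, delete the last term, perturb $\psi$ into a Morse function inside $\{\psi<c-2\}$, and count the stationary points with signs.

Near $\partial\mathcal D$, let $F$ be minus the distance from $\partial\mathcal D$. Let $\mathcal M$ be $\mathcal D$ with the interiors of the $T_i$ removed. The normal bundles have rank at least $2$, so each component of each $T_i$ has connected boundary. Hence $\mathcal M$ is connected. By (8) and Lemma 1, the gradient prescribed near $\partial\mathcal M$ extends to $\mathcal M$ without zeros.

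Extend $F$ to $\mathcal M$ by Lemma 2, and modify each wrinkle by Proposition 7. Give the empty list to all points that have not received one. We obtain a sound pointwise scheme of order $k$ satisfying Definition 3(ii). It also satisfies Definition 3(i) for stationary points and local minimizers, since all of $\mathcal T_f$ and $\mathcal L_f$ is recovered in $T_0$.

It remains to adjust the global minimizers. On $\partial T_0$ we have $F\ge\eta c>2\eta$, while $\min_{T_0}F\le\eta$ by Proposition 1(b). Outside $T_0$, the function $F$ has a lower bound independent of $f$. On $T_0$, compose $F$ with an increasing diffeomorphism of $\mathbb R$ that is the identity on $[2\eta,\infty)$ and sends $\eta$ below that bound. This preserves the stationary points and the local minimizers, and puts all global minimizers in the interior of $T_0$. By Proposition 1(c), they are the points $(x,0,0)$ with $x\in\mathcal G_f$. □

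We close with some consequences; the existence statements assume $N\ge2kn+1$.

A domain with $\chi(\mathcal D)=0$, such as the product of a circle and a ball, carries a completely exact scheme of order $1$ for *every* feasible set satisfying (H). For the unit sphere of $\mathbb R^n$ with $n$ even, and for orthogonality constraints on matrices with at least two columns, we have $\kappa=0$. For these problems no other compact domain is possible, whatever the order and the number of auxiliary variables.

If $\mathcal F$ is a disc in the plane with $j$ separated circular holes, then $\kappa=|j-1|$. With one hole, no sound scheme exists on any ball. With two holes, a completely exact scheme of order $1$ exists on every compact domain of dimension at least $5$. With thirteen holes, schemes of order $1$, $2$, $3$ and $4$ exist precisely when $\chi(\mathcal D)$ is a multiple of $12$, $6$, $2$ and $1$, respectively.
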